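# How Hard Is It to Find the Exact Pareto Front of a Multi-Objective MDP?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pareto front of a multi-objective Markov decision process (MO-MDP) records every optimal trade-off between its objectives. Li, Ju and Shroff compute it by walking along its edges. Their method assumes generic data and an initial distribution of full support, and one step can take time exponential in the number of objectives.

We determine the complexity of the problem for arbitrary rational data and any number of objectives. All $N$ faces of the front can be listed in time $(L+N)^{O(\log(L+N))}$, where $L$ is the input length. This quasi-polynomial bound is optimal under the Exponential Time Hypothesis. With full support, the faces can be listed with polynomial delay in polynomial space, yet the maximal faces alone cannot be listed in output-polynomial time unless P = NP.

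We also determine the worst-case size of the front. With $S$ states, two actions and two objectives, all $2^S$ deterministic stationary policies can be distinct vertices. Finally, when policies may use memory but may not randomize, membership in the Pareto front is undecidable, with four objectives and any fixed rational discount factor.

## 1 Introduction

A decision maker with several objectives often learns how to weigh them only after planning has ended. The Pareto front serves this need, since it contains an optimal return for every preference.

Li, Ju and Shroff [1] compute the front of a known MO-MDP exactly. They show that, for almost all instances, adjacent vertices come from policies that differ in one state. They then visit the vertices and build a convex hull around each.

The cost of this approach is unclear in three ways. The local hulls can be exponentially large in the number of objectives. The argument needs every state to have positive initial probability, which excludes a fixed start state. And the number of vertices is only estimated by experiment, at roughly $S^3A$ for $S$ states, $A$ actions and three objectives. We therefore ask:

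<p align="center"><i>When can the exact Pareto front be found, and at what cost?</i></p>

Our contributions are the following.

1. **Algorithms with matching lower bounds.** We settle every entry of Table 1. For a general initial distribution, the exponent of the running time is the dimension of the front, however many objectives there are. The algorithm achieving this applies to every bounded multi-objective linear program.

2. **The worst-case size of the front.** With two actions and two objectives, the maximum number of vertices is exactly $2^S$. For fixed $S$ and $D\ge2$ objectives, it is $\Theta(A^{\min\{S,\lfloor(S+D-1)/2\rfloor\}})$.

3. **Undecidability without randomization.** No algorithm decides whether a given policy is Pareto optimal among deterministic history-dependent policies.

| Objects to list | Full-support initial distribution | Arbitrary initial distribution |
|---|---|---|
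| Vertices | polynomial delay (Thm. 1) | not output-polynomial unless P = NP (Thm. 3) |
| All faces | polynomial delay (Thm. 1) | quasi-polynomial, tight under ETH (Thms. 2, 3) |
| Maximal faces | not output-polynomial unless P = NP (Thm. 4) | not output-polynomial unless P = NP (Thm. 4) |

*Table 1: The complexity of the exact front when the number of objectives is part of the input.*

## 2 Related work

**Exact algorithms.** Optimistic Linear Support [2] and the dual Benson method solve a scalarized problem at each corner of the current value surface. Bökler and Mutzel [3] proved output-polynomial bounds for this approach when $D$ is fixed, with an exponent that grows with $D$. Luo and Pappas [4] study the geometry of [1] for average costs.

Regan and Boutilier [5] use single-action changes to list nondominated policies in time polynomial in their number. The tractability of the top-left entry of Table 1 is essentially their idea. Theorem 1 adds faces of all dimensions, polynomial delay and space, and no repetition when many policies share a return. It uses reverse search [6].

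Eppstein and Löffler [7] showed that a polyhedron has few vertices if its bounded faces have small dimension. Lemma 3 is a version of this phenomenon. In our setting the inequalities are unknown, and the intermediate polyhedra need not have small bounded faces.

**Hardness.** Listing the vertices of an unbounded polyhedron is hard [8]. The reduction for Theorem 3 is related to hardness proofs for polytope and zonotope containment [9, 10]. Theorem 4 follows the pattern of Lawler, Lenstra and Rinnooy Kan [11]. Related results on maximal feasible subsystems appear in [12].

**Size.** The best lower bound we know for two-objective MDPs is $S^{\Omega(\log S)}$, due to Etessami, Kwiatkowska, Vardi and Yannakakis [13]. Exponential bounds are classical for general parametric linear programs [14]. We obtain them for MDPs using two ideas from neural networks: repeated folding [15], and writing a network as a difference of monotone ones (see [16]).

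**Deterministic policies.** The front of deterministic non-stationary policies is the object of White's dynamic program [17] and of Pareto Q-learning [18]. For deterministic stationary policies, reaching a given threshold vector is NP-complete [19]. With memory, that problem is connected to open questions in number theory [20, 21]. To our knowledge, no undecidability result was known for this front with a single discount factor. Our proof checks a computation by cancelling marks, an idea also used for wreath products [22].

## 3 Listing the Pareto front of an MO-MDP

### 3.1 Preliminaries

An MO-MDP has $S$ states, $A$ actions, a transition kernel $P$, rewards $r(s,a)\in\mathbb Q^D$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\mu$. All data are rational, with total encoding length $L$. In constructions, we pad action sets with duplicates.

The return of a policy is $J^\pi=\mathbb E\sum_t\gamma^t r(s_t,a_t)$. The returns of all policies form a polytope $\mathbb J$. A vector $y'$ *dominates* $y$ if $y'\ge y$ and $y'\ne y$. The *Pareto front* is the set of undominated points of $\mathbb J$.

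**Assumption 1 (Coverage).** $\mu(s)>0$ for every state $s$.

We use this assumption only where stated. Let $W=\{w\ge0:\sum_iw_i=1\}$, and write
$$h(w)=\max_{y\in\mathbb J}w\cdot y,\qquad F(w)=\{y\in\mathbb J:w\cdot y=h(w)\}.$$
A *Pareto face* is a set $F(w)$ with $w>0$ in every coordinate. The front is the union of these faces. An algorithm lists a face by printing such a weight.

Let $n$ be the number of Pareto vertices, $N$ the number of Pareto faces, and $k$ their largest dimension. Every nonempty face of a Pareto face is a Pareto face, so
$$n\le N\qquad\text{and}\qquad 2^k\le N. \tag{1}$$

An algorithm is *output-polynomial* if its time is polynomial in $L$ and the number of objects to be listed. It has *polynomial delay* if it spends $L^{O(1)}$ time before, between and after its outputs.

For a deterministic stationary policy $\pi$ with vector value function $V^\pi$, the *advantage vectors* are
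$$d^\pi(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\pi(s')-V^\pi(s).$$

### 3.2 Algorithm overview

Under coverage, the $SA$ advantage vectors describe $\mathbb J$ completely near a vertex. Algorithm 1 walks a spanning tree of the front and reads the faces from these vectors by linear programming.

Without coverage, this local description fails. Algorithm 2 instead grows a set $Y$ of Pareto vertices and compares $h$ with $h_Y(w)=\max_{y\in Y}w\cdot y$. The surface $h_Y$ can have very many corners. The algorithm therefore tests any unexpectedly large tie among points of $Y$ first. Such a tie either reveals a new vertex or proves that the true front has larger dimension. When no large tie remains, there are few corners.

### 3.3 The two algorithms

**Algorithm 1 (under coverage).**

1. Take the lexicographically largest point of $\mathbb J$ as the root.
2. For any other Pareto vertex, define its parent as its lexicographically largest neighbour along a Pareto edge.
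3. Traverse this tree depth first, recomputing parents and children when needed.
4. At each vertex $y$, list the Pareto faces whose lexicographically largest point is $y$. Do this on entering $y$ at even depth, and on leaving $y$ at odd depth.

For $w\in W$, let $\mathrm{Opt}(w)$ be the point of $\mathbb J$ that lexicographically maximizes $(w\cdot y,y_1,\dots,y_D)$. It is a Pareto vertex. Call $T\subseteq Y$ *tied* if it is affinely independent and some positive $w\in W$ satisfies $w\cdot y=h_Y(w)$ for all $y\in T$.

**Algorithm 2 (any initial distribution).** Start with $j=0$ and $Y=\{\mathrm{Opt}(w)\}$ for some $w\in W$.

1. Search for a tied set of size $j+2$. If there is one, let $w$ be its witness. Add $\mathrm{Opt}(w)$ to $Y$ if $h(w)>h_Y(w)$, and otherwise increase $j$ by one. Repeat until there is no such set.
2. For all $T\subseteq Y$ and $I\subseteq\{1,\dots,D\}$ with $1\le|T|=|I|\le j+1$, solve
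$$w_i=0\ \ (i\notin I),\qquad \textstyle\sum_iw_i=1,\qquad w\cdot y=w\cdot y'\ \ (y,y'\in T).$$
Keep each solution that is unique and nonnegative.
3. If a kept weight has $h(w)>h_Y(w)$, add $\mathrm{Opt}(w)$ to $Y$ and return to step 1.
4. For each tied set, list the smallest Pareto face containing it, omitting repetitions.

## 4 Why do the algorithms work, and what are the limits?

We first analyze the two algorithms and prove the lower bounds in Table 1. We then turn to the size of the front and to deterministic policies. Complete proofs are in the appendices.

### 4.1 Local structure under coverage

**Theorem 1.** *Under Assumption 1, Algorithm 1 lists every Pareto face exactly once, with polynomial delay and in polynomial space. The Pareto vertices alone can be listed with the same guarantees.*

**Proof sketch.** The advantage vectors generate the cone of feasible directions at a vertex, even on degenerate instances. Hence edges and faces can be found by small linear programs. Moving the weight continuously shows that each vertex other than the root has an improving Pareto edge. See Appendix B.

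### 4.2 The dimension of the front determines the cost

**Theorem 2.** *For every initial distribution, Algorithm 2 lists all Pareto faces in time*
$$(nL)^{O(k+1)}\le(L+N)^{O(\log(L+N))}.$$
*The same holds for every multi-objective linear program with a nonempty bounded feasible region.*

**Proof sketch.** The counter $j$ never exceeds $k$. A corner of $h_Y$ with $i$ nonzero coordinates yields a tied set of size $i$, so step 2 finds every corner. Agreement at all corners gives $h=h_Y$ by convexity. See Appendix C.

### 4.3 Matching lower bounds

**Theorem 3.** *Fix any rational $\gamma\in(0,1)$. The following hold for MO-MDPs with one start state that reach a zero-reward sink within two steps.*

1. *Unless P = NP, the Pareto vertices cannot be listed in output-polynomial time.*
2. *Under the Exponential Time Hypothesis (ETH), the Pareto faces cannot be listed in time $(L+N)^{o(\log(L+N))}$.*

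**Theorem 4.** *Unless P = NP, the maximal Pareto faces cannot be listed in output-polynomial time. This holds even when there is one state, so that Assumption 1 holds, and $\mathbb J$ is a simplex.*

**Proof sketch.** For Theorem 3, the front is a simplex with $\kappa$ vertices unless a given graph has a clique of size $\kappa$. For Theorem 4, a short known list of maximal faces is complete unless a given formula is satisfiable. See Appendix D.

### 4.4 The size of the front

**Theorem 5.** *Fix any rational $\gamma\in(0,1)$ and any $\mu$ satisfying Assumption 1.*

1. *For every $S$, there is an MO-MDP with $A=D=2$ whose $2^S$ deterministic stationary policies give $2^S$ distinct Pareto vertices. Its rewards and probabilities have polynomial bit length.*
2. *For fixed $S$ and $D\ge2$, the maximum number of Pareto vertices is $\Theta(A^{\min\{S,\lfloor(S+D-1)/2\rfloor\}})$.*

**Proof sketch.** Any network of maxima of linear forms can be simulated by an MO-MDP with one state per unit. Distinct activation patterns give distinct vertices, and folding produces many patterns. The upper bound comes from McMullen's theorem. See Appendix E.

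### 4.5 The front of deterministic policies

**Theorem 6.** *Fix any rational $\gamma\in(0,1)$. Given an MO-MDP with four objectives and a deterministic stationary policy $\pi_0$, it is undecidable whether the return of some deterministic history-dependent policy dominates $J^{\pi_0}$. This remains true if the dominating policy must have finite memory.*

**Proof sketch.** The process starts at random in one of three components. In the first, the policy writes a computation into the denominators of its discounted rewards. The other two can produce only legal odd steps and legal even steps, respectively. Three objectives force the rewards to cancel exactly, and the fourth rewards halting. See Appendix F.

## 5 Conclusion and future directions

The full Pareto front can always be found in time quasi-polynomial in the input and the number of faces, and under ETH this is the best possible. Coverage reduces the cost to polynomial delay. The front can nevertheless be as large as the set of all deterministic stationary policies, and forbidding randomization makes Pareto optimality undecidable.

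Three questions are not settled here. Theorem 6 uses strict improvement in one objective, so it does not settle whether one can decide if a deterministic policy achieves $J^\pi\ge t$. We do not know whether Theorem 6 holds with two or three objectives. We also do not treat the inequality description of the whole dominated region, whose computation includes the general convex hull problem.

## Appendix A. Supporting results

**Fact 1** [23]. The occupancy measures $x^\pi(s,a)=\sum_t\gamma^t\Pr(s_t=s,a_t=a)$ of all policies form the polytope
$$X=\Big\{x\ge0:\ \sum_ax(s,a)-\gamma\sum_{s',a}P(s|s',a)x(s',a)=\mu(s)\ \text{ for all } s\Big\}.$$
Its vertices come from deterministic stationary policies, and $J^\pi=\sum_{s,a}x^\pi(s,a)r(s,a)$.

**Fact 2** [24]. A point of a polytope is undominated if and only if it maximizes $w\cdot y$ for some $w>0$.

If $G$ is the face of $F(w)$ maximizing $c\cdot y$, then $G=F(w+\varepsilon c)$ for small $\varepsilon>0$. So nonempty faces of Pareto faces are Pareto faces. A $k$-polytope has at least $2^k$ nonempty faces, which gives (1).

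**Fact 3** [25]. For a rational polytope given by inequalities, a vertex, a relative interior point and a lexicographic optimum can be found in polynomial time. Feasibility of a rational linear system can also be decided in polynomial time.

**Fact 4** [26]. For fixed $d$, a $d$-polytope with $m$ facets has $O(m^{\lfloor d/2\rfloor})$ faces.

**Fact 5** [27]. Under ETH, there is $\delta>0$ such that 3-colourability of graphs on $\nu$ vertices cannot be decided in time $O(2^{\delta\nu})$.

**Fact 6** [28]. The following problem is undecidable. The input is a positive integer $\nu_*$ and nonnegative rationals $a_0,\dots,a_{m-1}$ such that $\varphi(\nu)=a_{\nu\bmod m}\,\nu$ is an integer for every integer $\nu\ge0$. The question is whether $\varphi^T(\nu_*)=1$ for some $T\ge1$.

## Appendix B. Polynomial delay under coverage

Assumption 1 holds throughout this appendix.

**Lemma 1.** *Let $\pi$ be deterministic and stationary. Then $J^\pi\in F(w)$ if and only if $w\cdot d^\pi(s,a)\le0$ for all $(s,a)$. In that case, put*
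$$Z(w)=\{(s,a):w\cdot d^\pi(s,a)=0\}.$$
*Then $F(w)$ consists of the returns of policies using only pairs in $Z(w)$. The cone generated by $F(w)-J^\pi$ is generated by the advantage vectors of $Z(w)$. Moreover, $F(w)$ determines $Z(w)$.*

*Proof.* Multiply the equation of $X$ for state $s$ by $V^\pi(s)$ and sum over $s$. For every policy $\pi'$, this gives
$$J^{\pi'}-J^\pi=\sum_{s,a}x^{\pi'}(s,a)\,d^\pi(s,a). \tag{2}$$
Also $d^\pi(s,\pi(s))=0$. So if $\pi'$ differs from $\pi$ only by choosing $a$ at $s$, then
$$J^{\pi'}-J^\pi=x^{\pi'}(s,a)\,d^\pi(s,a),\qquad x^{\pi'}(s,a)\ge\mu(s)>0. \tag{3}$$
Equation (2) shows that the inequalities are sufficient, and (3) shows that they are necessary. The descriptions of $F(w)$ and of its cone follow from the same two equations. Finally, $(s,a)\in Z(w)$ exactly when the return in (3) lies in $F(w)$. ∎

**Lemma 2.** *Every Pareto vertex $y$ other than the root has a Pareto edge to a lexicographically larger vertex.*

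*Proof.* For small $\varepsilon>0$, the weight $c=(1,\varepsilon,\dots,\varepsilon^{D-1})$ orders the vertices of $\mathbb J$ lexicographically. Choose $w>0$ with $F(w)=\{y\}$, and put $w_t=(1-t)w+tc$. Let $t$ be the largest value in $[0,1]$ with $y\in F(w_t)$. Then $0<t<1$.

Some vertex $y'\ne y$ overtakes $y$ at $t$, so $y'\in F(w_t)$. Since $w\cdot y'<w\cdot y$, we have $c\cdot y'>c\cdot y$. Thus $y$ does not maximize $c$ on the polytope $F(w_t)$, and an edge of that polytope at $y$ increases $c$. It is a Pareto edge because $w_t>0$. ∎

*Proof of Theorem 1.* Let $y$ be a Pareto vertex. The occupancy measures with return $y$ form a face of $X$. A vertex of that face gives a deterministic stationary $\pi$ with $J^\pi=y$. In particular, $y$ has polynomial bit length.

*Edges.* For each nonzero advantage vector $e$, test the following system: $w\ge\mathbf1$, $w\cdot e=0$, and $w\cdot e'\le-1$ for every advantage vector $e'$ that is not a nonnegative multiple of $e$. By Lemma 1, it is feasible exactly when $e$ is the direction of a Pareto edge at $y$, and every such edge arises this way. We find the other endpoint by maximizing $\theta$ subject to $y+\theta e\in\mathbb J$. So the at most $SA$ neighbours of $y$ can be found in polynomial time.

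*Traversal.* By Lemma 2, the parent rule defines a spanning tree of the Pareto vertices. The children of $y$ are the neighbours whose parent is $y$, and we visit them in lexicographic order. It suffices to store the current vertex, the previous vertex and the parity of the depth. Under the alternating rule in step 4, at most three tree moves separate consecutive processed vertices. This proves the claim for vertices.

*Faces.* By Lemma 1, $y$ is the lexicographic maximum of a face $F(w)\ni y$ exactly when no pair in $Z(w)$ has a lexicographically positive advantage vector. Start with the constraints
$$w\ge\mathbf1,\qquad w\cdot d^\pi(s,a)\le0\ \text{ for all }(s,a),$$
and replace the bound $0$ by $-1$ for the lexicographically positive vectors. This system is feasible, by scaling a positive weight that exposes $y$.

Branch on each pair in turn, imposing either $w\cdot d^\pi(s,a)=0$ or $w\cdot d^\pi(s,a)\le-1$, and discard infeasible branches. Every feasible internal node has a feasible child, again by scaling. The search has depth $SA$. Its leaves correspond bijectively to the possible sets $Z(w)$, and hence to the required faces. Depth-first search therefore lists them with polynomial delay in polynomial space. ∎

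## Appendix C. Arbitrary initial distributions

For $y\in Y$, define the cell $C_y=\{w\in W:w\cdot y=h_Y(w)\}$. These polytopes cover $W$.

**Lemma 3.** *If no tied set has size $j+2$, then step 2 of Algorithm 2 keeps every vertex of every cell.*

*Proof.* Let $w$ be a vertex of a cell, with support $I$. Let $Y_w$ be the set of its maximizers in $Y$, and write $y_I$ for the restriction of $y$ to $I$.

The constraints tight at $w$ determine it uniquely. Hence the differences $y_I-y'_I$, for $y,y'\in Y_w$, have rank at least $|I|-1$. They are orthogonal to $w_I\neq0$, so their rank is exactly $|I|-1$. Choose $T\subseteq Y_w$ with $|I|$ affinely independent restrictions. Then $w$ is the unique solution of the system for $(T,I)$. It remains to prove $|I|\le j+1$.

Let $u$ be the indicator vector of the complement of $I$, and lift each $y_I$, for $y\in Y_w$, to $(y_I,u\cdot y)$. The upper faces of the convex hull of the lifted points project onto $\operatorname{conv}\{y_I:y\in Y_w\}$. There are finitely many of them, so one has a projection of dimension $|I|-1$. In other words, for some $c$ supported on $I$, the maximizers of $(u+c)\cdot y$ over $Y_w$ include $|I|$ affinely independent points.

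For small $\varepsilon>0$, the vector $w+\varepsilon(u+c)$ is positive, and those points maximize it over $Y$. They form a tied set. Subsets of tied sets are tied, so $|I|\le j+1$. ∎

*Proof of Theorem 2.* When $j$ is increased, we have $h(w)=h_Y(w)$ with $w>0$. The Pareto face $F(w)$ then contains $j+2$ affinely independent points, so the new value of $j$ is at most $k$. Each addition to $Y$ is a new Pareto vertex. Hence there are at most $n+k$ updates.

Between updates, the algorithm examines $(nD)^{O(k+1)}$ sets. Each requires a constant number of linear systems or programs of size polynomial in $n$ and $L$.

Suppose step 4 is reached. By Lemma 3, $h=h_Y$ at every vertex of every cell. On a cell, $h$ is convex and $h_Y$ is linear, so $h\le h_Y$ there. Thus $h=h_Y$ on $W$. Each Pareto vertex is the unique maximizer of a weight in $W$, so it belongs to $Y$.

To carry out step 4, consider each affinely independent $T\subseteq Y$ with $1\le|T|\le j+1$. Compute a relative interior point $w$ of $\bigcap_{y\in T}C_y$, if this set is nonempty. Among all points of the intersection, $w$ has the largest support and the smallest set of maximizers. So $T$ is tied exactly when $w>0$, and then $F(w)$ is the smallest Pareto face containing $T$.

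Every Pareto face occurs, because an affine basis chosen from its vertices is tied and therefore has size at most $j+1$. We remove repetitions by comparing vertex sets. The total time is $(nL)^{O(k+1)}$, and (1) gives the second bound. The proof accesses $\mathbb J$ only through linear optimization, so it applies to any bounded multi-objective linear program. ∎

## Appendix D. Lower bounds for listing

### D.1 Proof of Theorem 3

Let $G$ be a graph with $m\ge1$ edges, whose vertices are partitioned into nonempty independent sets $U_1,\dots,U_\kappa$ with $\kappa\ge2$. Deciding whether $G$ has a clique of size $\kappa$ is NP-complete. Put
$$M=3m\kappa+\kappa^2,\qquad c=\frac{M-\binom\kappa2+\frac12}{\kappa}\in\Big(0,\frac M\kappa\Big).$$

Create one objective for each vertex of $G$. The MO-MDP has a start state, one state for each edge, and a zero-reward sink.

- At the start state, action $i\in\{1,\dots,\kappa\}$ earns $y_i=M\mathbf1_{U_i}$ and moves to the sink.
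- At the start state, action $0$ earns $c\mathbf1$ and moves to a uniformly random edge state.
- At the state of edge $uv$, one action earns $0$ and the other earns $\frac m\gamma\big(e_u+e_v-\frac1\kappa\mathbf1\big)$. Both move to the sink.

For $w\ge0$, write $|w|=\sum_uw_u$ and $w(U)=\sum_{u\in U}w_u$. Then $h=\max(h_0,g)$, where
$$h_0(w)=M\max_iw(U_i),\qquad g(w)=c|w|+\sum_{uv\in E(G)}\max\Big(0,\ w_u+w_v-\frac{|w|}\kappa\Big).$$

Let $z$ be the indicator vector of a nonempty set with at most one vertex in each $U_i$. If $|z|<\kappa$, then
$$g(z)\le M(\kappa-1)/\kappa+2m<M.$$
If $|z|=\kappa$ and the set spans $t$ edges, then $g(z)=M-\binom\kappa2+\frac12+t$. So $g(z)>M$ when the set is a clique of size $\kappa$, and $g(z)<M$ in every other case.

*Suppose there is no such clique.* Take $w>0$ and let $b=\max_iw(U_i)$. Draw $\theta$ uniformly from $[0,b)$. From each part with $w(U_i)>\theta$, draw a vertex with probability proportional to its weight. The indicator $z$ of the drawn vertices satisfies $w=b\,\mathbb Ez$. Since $g$ is convex and positively homogeneous,
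$$g(w)\le b\,\mathbb E\,g(z)<bM=h_0(w).$$
Thus $h=h_0$ on positive weights, and every Pareto vertex is one of the $y_i$. In particular, $n\le\kappa$ and $N<2^\kappa$.

*Suppose there is such a clique.* By continuity, $h(w)>h_0(w)$ for some $w>0$. So some Pareto vertex is not among the $y_i$, and every weight exposing it has $h>h_0$.

Given a listing algorithm, run it for the time it would need in the first case. Answer "no clique" exactly when it finishes and every printed weight has $h=h_0$. This decides the clique problem and proves part 1.

For part 2, take a graph on $\nu$ vertices, and split them into $\kappa=\lceil\sqrt\nu\rceil$ groups of size at most $\kappa$. Let $U_i$ be the set of proper 3-colourings of group $i$. Join colourings of different groups when their union is proper. We may assume that each $U_i$ is nonempty and that some edge exists, since otherwise the graph is not 3-colourable.

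Cliques of size $\kappa$ are now the 3-colourings of the whole graph. The construction takes time $2^{O(\sqrt\nu)}$, and if there is no colouring then $L+N=2^{O(\sqrt\nu)}$. A listing time of $(L+N)^{o(\log(L+N))}$ would therefore decide 3-colourability in time $O(2^{\delta\nu})$ for every $\delta>0$. This contradicts Fact 5. ∎

### D.2 Proof of Theorem 4

Take a 3-CNF formula. Let $E$ consist of its clauses and both literals of each variable. Partition $E$ into $g$ *groups*: one pair $\{\ell,\neg\ell\}$ for each variable, and one singleton for each clause.

A weight has the form $(x,z)$ with $z\in\mathbb R^E$. The vector $x$ has a coordinate $\tau$, a coordinate $\xi_\ell$ for each literal, and a coordinate $p_\Gamma$ for each group. For a literal $\ell$ and a clause $C$, put
$$b_\ell=2\tau-\xi_\ell-20\,\xi_{\neg\ell},\qquad b_C=\sum_{\ell\in C}\xi_\ell-\tau.$$
For $i$ in group $\Gamma$, put
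$$f_i(x)=b_i+\sum_{\Gamma'\ne\Gamma}p_{\Gamma'}-16g\,p_\Gamma.$$

The MO-MDP has one state and the actions $\{0\}\cup E$. Choose the rewards so that repeating action $0$ has return $0$, and repeating action $i$ has scalarized return $f_i(x)-z_i$. The $z$-coordinates make these returns affinely independent, so $\mathbb J$ is a simplex.

Call $T\subseteq E$ *feasible* if some $x>0$ has $f_i(x)>0$ for all $i\in T$. By continuity, it is enough to find such an $x\ge0$.

If $T$ is feasible, set $z_i=f_i(x)$ on $T$ and take $z_i$ large elsewhere. This exposes the face with vertices $T\cup\{0\}$. Conversely, each action $i\in E$ in a Pareto face has $f_i(x)\ge z_i>0$. So the maximal Pareto faces correspond exactly to the maximal feasible sets.

Each set $E\setminus\Gamma$ is feasible: take $p_\Gamma=1$ and all other coordinates zero. We claim that some feasible set meets every group if and only if the formula is satisfiable.

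Given a satisfying assignment, set $\tau=1$, set $\xi_\ell=3/2$ on the true literals, and set all other coordinates to zero. Then $f_i\ge1/2$ for all true literals and all clauses.

Conversely, let $T$ meet every group and be feasible with witness $x$. Choose one literal of each variable from $T$, and put $p=\sum_\Gamma p_\Gamma$. Every chosen literal satisfies
$$\xi_\ell+20\,\xi_{\neg\ell}<2\tau+p. \tag{4}$$
Hence $b_i\le6\tau+3p$ for all $i\in E$. Since $T$ meets each $\Gamma$, we get $16g\,p_\Gamma<6\tau+4p$. Summing over the groups gives $p<\tau/2$.

If a clause $C$ contained no chosen literal, (4) would give $\xi_\ell<\tau/8$ for each $\ell\in C$. Then $f_C<3\tau/8-\tau+\tau/2<0$, contradicting $C\in T$. This proves the claim.

An unsatisfiable formula therefore gives exactly $g$ maximal faces, each missing a group. A satisfiable formula gives a maximal face that meets every group. Running an output-polynomial algorithm with a time limit, as in D.1, would decide satisfiability. ∎

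## Appendix E. The size of the front

**Lemma 4 (Simulation).** *Let $\ell_{s,a}\in\mathbb Q^D$ and $c_{s,a,t}\in\mathbb Z$, and define*
$$f_s(w)=\max_{a}\Big(\ell_{s,a}\cdot w+\sum_{t<s}c_{s,a,t}f_t(w)\Big),\qquad s=1,\dots,S.$$
*For every rational $\gamma\in(0,1)$, there is an MO-MDP of polynomial encoding length on the states $1,\dots,S$ with the following property. For each $w$, its optimal actions at $s$ are exactly the maximizers in $f_s(w)$.*

*Proof.* Let $C\ge1$ be an integer bounding all $|c_{s,a,t}|$. Put $K_s=(CS)^s$, and define recursively
$$U_s=f_s+K_s\sum_{t<s}U_t.$$
Substitute $f_t=U_t-K_t\sum_{u<t}U_u$ into the formula for $f_s$. Each $U_t$ receives a coefficient of absolute value at most $CSK_{s-1}=K_s$. Therefore
$$U_s=\max_a\Big(\ell_{s,a}\cdot w+\sum_{t<s}c'_{s,a,t}U_t\Big),\qquad 0\le c'_{s,a,t}\le2K_S,$$
with the same maximizers as $f_s$.

Let $\varepsilon=\gamma/(2SK_S)$ and $V_s=\varepsilon^sU_s$. For a fixed pair $(s,a)$, put
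$$p_t=\varepsilon^{s-t}c'_{s,a,t},\qquad p=\sum_{t<s}p_t\le\gamma,\qquad \rho=\frac{\gamma-p}{\gamma(1-p)}.$$
This action earns $(1-\gamma\rho)\varepsilon^s\ell_{s,a}$. It stays at $s$ with probability $\rho$, and moves to $t<s$ with probability $(1-\gamma\rho)p_t/\gamma$. The probabilities are nonnegative. They sum to one because $1-\gamma\rho=(1-\gamma)/(1-p)$.

The scalarized advantage of this action with respect to $V$ is
$$(1-\gamma\rho)\Big(\varepsilon^s\ell_{s,a}\cdot w+\sum_{t<s}p_tV_t-V_s\Big).$$
It is nonpositive, and it vanishes exactly for the maximizers. So $V$ solves the Bellman optimality equation, and the optimal actions are as claimed. ∎

*Proof of Theorem 5.* A *pattern* is the tuple of maximizers at a positive $w\in W$ for which all maximizers are unique. By Lemmas 1 and 4, the corresponding policy is the only optimal stationary policy for $w$. Hence distinct patterns give distinct Pareto vertices. On $W$, constants are linear forms in $w$, so we may use them in the units.

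*Part 1.* Put $f_0=w_1$ and $f_s=\max(2f_{s-1}-1,\ 1-2f_{s-1})$. The map $u\mapsto|2u-1|$ sends each of $(0,\frac12)$ and $(\frac12,1)$ onto $(0,1)$. By induction, all $2^S$ patterns occur.

*Lower bound in part 2.* Let $B=2A-1$. For $u\in[0,1]$, consider the pair of units
$$G(u)=\max_{\substack{0\le j\le B\\ j\text{ odd}}}\big(jBu-\lfloor j^2/2\rfloor\big),\qquad H(u)=\max_{\substack{0\le j\le B\\ j\text{ even}}}\big(jBu-\lfloor j^2/2\rfloor\big).$$
Each has $A$ choices. Their maximizers are the odd and even integers nearest to $Bu$, and $G(u)-H(u)=\operatorname{dist}(Bu,2\mathbb Z)$. So the $B$ intervals $(i/B,(i+1)/B)$ have distinct pairs of maximizers, and $G-H$ maps each of them onto $(0,1)$.

The single unit $R(u)=\max_{0\le j<A}\big(jAu-j(j+1)/2\big)$ has the unique maximizer $j$ when $j<Au<j+1$.

Put $d=\min(S,D-1)$ and $m=\lfloor(S-d)/2\rfloor$. The inputs $u_i=Dw_i$, for $i\le d$, can range independently over $(0,1)$. Pass $u_1$ through $m$ successive copies of $G-H$ and then through $R$. Apply $R$ directly to $u_2,\dots,u_d$. If one state is left over, give it a fixed unique maximizer. The number of patterns is at least
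$$A^dB^m\ge A^{d+m}=A^{\min\{S,\lfloor(S+D-1)/2\rfloor\}}.$$

*Upper bound in part 2.* Fact 1 gives $n\le A^S$. Now consider the pairs $(w,v)\in W\times\mathbb R^S$ with
$$v(s)\ge w\cdot r(s,a)+\gamma\sum_{s'}P(s'|s,a)v(s')\ \text{ for all }(s,a),\qquad \sum_sv(s)\le K,$$
where $K$ is large. They form a polytope of dimension $S+D-1$ with at most $SA+D+1$ facets.

For each Pareto vertex $y$, choose an exposing weight $w_y\in W$ and a deterministic stationary policy $\pi_y$ that is optimal for $w_y$ at every state. Making the inequalities of $\pi_y$ tight defines a face. Its projection to $W$ is the set of weights for which $\pi_y$ is optimal at every state. This set contains $w_y$ and no $w_{y'}$ with $y'\ne y$, so the faces are distinct. Fact 4 gives $n=O(A^{\lfloor(S+D-1)/2\rfloor})$. ∎

## Appendix F. Undecidability for deterministic policies

Let $q_0$ be a power of $2$ and $q_1$ a power of $3$, both at least $1/\gamma$, and put $Q=q_0q_1$. A *chain* is a finite or infinite sequence of integers of the form $q_0^iq_1^j$ whose first term and successive ratios are multiples of $Q$. Its *value* is the sum of the reciprocals of its terms. The empty chain has value $0$.

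**Lemma 5.** *If two chains have the same value and one of them is finite, then they are equal.*

*Proof.* Let $\sigma$ be the common value. If $\sigma=0$, both chains are empty. Otherwise, let $K$ be the last term of the finite chain. Then $K\sigma$ is an integer congruent to $1$ modulo $Q$. So $K$ is the denominator of $\sigma$ in lowest terms.

Suppose the other chain $(K'_i)$ is infinite. For large $i$, $K$ divides $K'_i$, so $K'_i\sigma$ is an integer. But $K'_i\sigma$ is an integer plus $\sum_{j>i}K'_i/K'_j$, and this tail lies in $(0,1/(Q-1)]$. This is a contradiction.

Both chains are therefore finite, and both end in the reduced denominator of $\sigma$. Remove that term and use induction. ∎

*Proof of Theorem 6.* Take an instance $(\varphi,\nu_*)$ of the problem in Fact 6. We use three reward channels, called $0$, $1$ and *bonus*. If their discounted totals are $X_0$, $X_1$ and $B$, the four objectives are
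$$(X_0,\ X_1,\ -X_0-X_1,\ B).$$
There is a zero-reward sink, and every state has a *quit* action that moves there with no reward. Let $\pi_0$ always quit, so that $J^{\pi_0}=0$. A return dominates $0$ exactly when
$$X_0=X_1=0\qquad\text{and}\qquad B>0. \tag{5}$$

Every other action is specified by a *factor* $q\ge1/\gamma$, a target state, and possibly *marks* $\pm1$ on some channels. It earns $\pm1/q$ on each marked channel. It moves to its target with probability $1/(\gamma q)$, and to the sink otherwise.

Along a path that avoids the sink, the probability and the discount together contribute $1/q$ per action. So a mark contributes $\pm1/K$ to the return from the start of the path, where $K$ is the product of all factors up to and including the marking action. We call $K$ the *position* of the mark.

The actions are as follows, for $b\in\{0,1\}$ and $0\le i<m$.

| State | Factor | Marks | Target |
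|---|---|---|---|
| $\mathsf{write}_b$ | $q_b$ | none | $\mathsf{write}_b$ |
| $\mathsf{write}_b$ | $Q$ | $+1$ on $b$ | $\mathsf{write}_{1-b}$ |
| $\mathsf{write}_b$ | $Q$ | $+1$ on $b$ | $\mathsf{halt}_{1-b}$ |
| $\mathsf{halt}_b$ | $Qq_b$ | $+1$ on $b$ and on bonus | sink |
| $\mathsf{init}$ | $Qq_0^{\nu_*}$ | $-1$ on $0$ | $\mathsf{check}_0$ |
| $\mathsf{check}_b$ | $Q\,q_{1-b}^{\,i}\,q_b^{\,a_ii}$ | none | $\mathsf{loop}_{b,i}$ |
| $\mathsf{loop}_{b,i}$ | $q_{1-b}^{\,m}\,q_b^{\,a_im}$ | none | $\mathsf{loop}_{b,i}$ |
| $\mathsf{loop}_{b,i}$ | $Q$ | $-1$ on $b$ | $\mathsf{check}_b$ |

The exponents are nonnegative integers, since $a_ii=\varphi(i)$ and $a_im=\varphi(i+m)-\varphi(i)$.

The initial distribution is uniform on $\mathsf{write}_0$, $\mathsf{init}$ and $\mathsf{check}_1$. Each action has at most one successor other than the sink. A deterministic history-dependent policy thus amounts to three independently chosen paths, one from each initial state. Call them the *writer*, *checker 0* and *checker 1*.

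A trip from $\mathsf{check}_b$ back to itself chooses a residue $i$ and some number $t\ge0$ of loops. With $\nu=i+mt$, its total factor is
$$Q^2\,q_{1-b}^{\,\nu}\,q_b^{\,\varphi(\nu)}, \tag{6}$$
and every integer $\nu\ge0$ is available.

*Suppose (5) holds.* Since $B>0$, the writer takes a halt action. Its marks then have positions $K_0,\dots,K_T$ for some $T\ge1$, with mark $j$ on channel $j\bmod2$. Putting $K_{-1}=1$, we have
$$K_j/K_{j-1}=Q\,q_{j\bmod2}^{\,\nu_j}$$
for integers $\nu_j\ge0$, where $\nu_T=1$.

On channel $b$, the writer's positions form a finite chain, and the positions of checker $b$ form a chain. Their values differ by $3X_b=0$. By Lemma 5, the two chains are equal.

The first position on channel $0$ gives $\nu_0=\nu_*$. For $1\le j\le T$ and $b=j\bmod2$, the ratio
$$K_j/K_{j-2}=Q^2\,q_{1-b}^{\,\nu_{j-1}}\,q_b^{\,\nu_j}$$
must have the form (6). Unique factorization gives $\nu_j=\varphi(\nu_{j-1})$. Hence $\varphi^T(\nu_*)=1$.

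*Conversely, suppose $\varphi^T(\nu_*)=1$ with $T\ge1$.* Let the writer use $\nu_j=\varphi^j(\nu_*)$ and halt with mark $T$. By (6), each checker can reproduce the writer's positions on its channel and then quit. This policy has finite memory and satisfies (5).

A decision procedure for either version of the problem would therefore contradict Fact 6. ∎
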